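\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\OO}{\operatorname{O}}
\newcommand{\oo}{\operatorname{o}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\vare}{\varepsilon}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\swapnumbers
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
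\newtheorem{Pro}[Lem]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Lem]{Remark}

\begin{document}

\begin{center}
{\bfseries\Large On the maximum of the aggregate of stationary randomized
INAR(1) processes with Poisson innovations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the largest value taken during $n$ time steps by the sum of $N$ independent,
conditionally centered copies of a stationary INAR(1) process with Poisson innovations and a
random coefficient. The coefficient has density $\psi(x)(1-x)^\beta$, where $\beta>-1$ and
$\psi(1-)\in(0,\infty)$, and $N$ and $n$ tend to infinity with $(\log n)^7/N\to0$.
We obtain non-degenerate limit laws for every $\beta$.
In the critical case $\beta=0$, where we also assume an integral condition on $\psi$ that holds
for Beta densities, the aggregate is logarithmically correlated.
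Its maximum then has a normal limit if $n/N\to0$, and a randomly shifted Gumbel limit if $n/N$
has a finite positive limit.
If $n/N\to\infty$ and $\log n/\log N\to\kappa\in[1,\infty]$, the limit is $\Lambda+\cG/\kappa$,
where $\Lambda$ is $1$-stable and $\cG$ is an independent Gumbel variable.
The centering in this last theorem shows how Bramson's coefficient $3/2$ of $\log\log n$ turns
into the classical $1/2$.
\end{abstract}

\section{Introduction and main results}

Sums of independent autoregressive processes with random coefficients have served as a model for
long memory since Robinson \cite{Rob} and Granger \cite{Gra}.
Their limit theory deals mainly with additive functionals.
Pilipauskait\.e and Surgailis \cite{PS} and Pilipauskait\.e et al.\ \cite{PSS} described the
partial sums when the number $N$ of copies and the time scale $n$ grow together.
For integer-valued autoregressive processes of order 1 (INAR(1) processes), iterated limits of the
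partial sums were found in \cite{BNP1,NP}, and simultaneous limits by Barczy, Ned\'enyi and Pap
\cite{BNP2}.

In \cite{BNP2} each copy is read as the number of residents of a camp, so that the partial sums
measure the total usage of $N$ camps over a period of length $n$.
This reading suggests another question:
\emph{how large is the greatest number of residents present at the same time?}
That number determines the capacity needed.
As far as we know, the question has not been considered for either the real-valued or the
integer-valued model.

For one value of the mixing exponent, which is also a boundary case in \cite{BNP2}, the aggregate
is a $1/f$ noise, and its covariance decays logarithmically up to lags of order $N$.
Maxima of logarithmically correlated Gaussian fields show the second order correction, with
coefficient $3/2$, that Bramson \cite{Bra} found for branching Brownian motion; see
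\cite{FLR,Aco,Mad,DRZ}, and \cite{SZ} for fields in a random environment.
For weakly dependent Gaussian sequences the coefficient is $1/2$.
The aggregate passes from the first behaviour to the second as $n/N$ grows.
Our main result, Theorem \ref{T3}, gives the limit law throughout this passage.

We write $\NN$, $\ZZ$ and $\RR$ for the positive integers, the integers and the real numbers,
$x\vee y$ and $x\wedge y$ for the maximum and minimum, and $\distr$ for convergence in
distribution.
Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$.
By $\cG$ we denote a Gumbel variable, $\PP(\cG\leq x)=\exp(-\ee^{-x})$, independent of the other
variables in the same formula.

The model is that of \cite{BNP2}.
Let $\lambda\in(0,\infty)$, and let $\alpha$ be a random variable with density
\begin{equation}\label{dens}
 \psi(x)(1-x)^\beta,\quad x\in(0,1),\qquad\text{where } \beta\in(-1,\infty),\quad
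 \lim_{x\uparrow1}\psi(x)=\psi_1\in(0,\infty).
\end{equation}
Given $\alpha$, let $X_0$ be Poisson with mean $\lambda/(1-\alpha)$, and let
\[
 X_k=\sum_{i=1}^{X_{k-1}}\xi_{k,i}+\vare_k,\qquad k\in\NN,
\]
where the $\xi_{k,i}$ are Bernoulli with mean $\alpha$, the $\vare_k$ are Poisson with mean
$\lambda$, and all these variables and $X_0$ are conditionally independent.
Given $\alpha$, the process is stationary with covariance $\lambda\alpha^{|k|}/(1-\alpha)$ at lag
$k$.
For independent copies $(\alpha^{(j)},X^{(j)})$, $j\in\NN$, of $(\alpha,X)$, put
\[
 M^{(N,n)}:=\max_{1\leq k\leq n}\sum_{j=1}^N\Bigl(X_k^{(j)}-\frac{\lambda}{1-\alpha^{(j)}}\Bigr).
\]
We take $N=N_n$ and let $n\to\infty$ in such a way that
\begin{equation}\label{growth}
 (\log n)^7/N_n\to0 .
\end{equation}
Thus $n$ may be much smaller than $N_n$, or larger than every power of it.
Let
\[
 \gamma:=1+\beta,\qquad h_n:=(\psi_1N_n/\gamma)^{1/\gamma},\qquad
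 \mu_n:=\sum_{j=1}^{N_n}\frac{\lambda}{1-\alpha^{(j)}} .
\]
Here $h_n$ is the order of the longest relaxation time among the copies, and $\mu_n$ is both the
conditional mean and the conditional variance of their sum.

For $\beta<0$, the sum $S:=\sum_i\Gamma_i^{-1/\gamma}$ is a positive $\gamma$-stable variable.
Let $(U_t)_{t\geq0}$ be a continuous process which, given $(\Gamma_i)$, is centered Gaussian with
covariance $\sum_i\Gamma_i^{-1/\gamma}\exp(-\Gamma_i^{1/\gamma}|t-s|)$.

\begin{Thm}\label{T1}
Let $\beta\in(-1,0)$ and assume \eqref{growth}.
\begin{itemize}
\item[\rm(i)] If $n/h_n\to\tau\in[0,\infty)$, then
 $(\lambda h_n)^{-1/2}M^{(N_n,n)}\distr\max_{t\in[0,\tau]}U_t$.
\item[\rm(ii)] If $n/h_n\to\infty$, then
 $(2\lambda h_n\log(n/h_n))^{-1/2}M^{(N_n,n)}\distr\sqrt S$.
\end{itemize}
\end{Thm}

For $\tau=0$ the limit is symmetric $2\gamma$-stable.
Up to scale, it is the slope of the random line in \cite[Theorem 1.1]{BNP2}.

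In the case $\beta=0$ we assume in addition that
\begin{equation}\label{dini}
 c_\psi:=\lim_{x\uparrow1}\int_0^x\frac{\psi(y)-\psi_1}{\psi_1(1-y)}\,\dd y
 \qquad\text{exists and is finite.}
\end{equation}
This holds if $\psi$ is H\"older continuous at $1$, and so for Beta densities. Put
\[
 \tM_n:=(\lambda\psi_1N_n)^{-1/2}M^{(N_n,n)},\qquad
 m(r):=\sqrt2\,r-\frac{3}{2\sqrt2}\log(r\vee1),\quad r\geq0 .
\]

\begin{Thm}\label{T2}
Let $\beta=0$ and assume \eqref{dini}.
\begin{itemize}
\item[\rm(i)] If $n/N_n\to0$, then $(\tM_n-m(\log n))/\sqrt{\log(N_n/n)}$ converges in
 distribution to a standard normal variable.
\item[\rm(ii)] If $n/N_n\to\tau\in(0,\infty)$, then
 $\tM_n-m(\log n)\distr(\cG+\log\cZ)/\sqrt2$ for some positive random variable $\cZ$.
\end{itemize}
\end{Thm}

Under the condition $(\log N_n)^2/n\to\infty$ of \cite[Theorem 1.2]{BNP2}, the centering in (i) is
negligible, and the maximum has the same limit as the time average.

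For longer horizons we need the function
\[
 g(k):=\frac1{\psi_1}\int_0^1\frac{1-x^{|k|}}{1-x}\,\psi(x)\,\dd x,\qquad k\in\ZZ .
\]
If $\alpha$ is uniform, $g(k)$ is the $|k|$-th harmonic number.
Let $(W_k)_{k\in\ZZ}$ be centered Gaussian with $W_0=0$ and $\EE(W_j-W_k)^2=2g(j-k)$, and define
\[
 \vartheta(a):=\PP\bigl(W_k\leq a\,g(k)\text{ for all }k\in\ZZ\bigr),\quad a>0,
 \qquad \vartheta(\infty):=1 .
\]
Proposition \ref{P} below shows that there is $c_*\in(0,\infty)$, depending only on $\psi$, with
\begin{equation}\label{lin}
 \vartheta(\sqrt2+\delta)\sim c_*\delta\qquad\text{as }\delta\downarrow0 .
\end{equation}
Finally, let $\Lambda:=\lim_{t\to\infty}\bigl(\sum_{\Gamma_i\leq t}\Gamma_i^{-1}-\log t\bigr)$.
This is a totally skewed $1$-stable variable, with L\'evy measure $x^{-2}\dd x$ on $(0,\infty)$.

\begin{Thm}\label{T3}
Let $\beta=0$ and assume \eqref{growth} and \eqref{dini}.
Suppose that $n/N_n\to\infty$ and $\log n/\log N_n\to\kappa\in[1,\infty]$. Put
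\[
 \ell_n:=\log(\psi_1N_n)+c_\psi,\qquad a_n:=\sqrt{\frac{2\log n}{\ell_n}},\qquad
 d_n:=a_n\ell_n+\frac1{a_n}\log\frac{\vartheta(a_n)}{\sqrt{4\pi\log n}} .
\]
Then, with the convention $\cG/\infty:=0$,
\[
 \frac2{a_n}\,(\tM_n-d_n)\distr\Lambda+\frac{\cG}{\kappa}.
\]
If $\kappa=1$, then
\begin{equation}\label{cross}
 d_n=\sqrt{2\ell_n\log n}-\frac1{a_n}\Bigl(\frac32\log\log n-\log\log\frac n{N_n}
     -\log\frac{c_*}{\sqrt{8\pi}}\Bigr)+\oo(1).
\end{equation}
\end{Thm}

The ratio $n/N_n$ may diverge arbitrarily slowly.
If $\log(n/N_n)\sim(\log n)^\rho$ with $\rho\in(0,1)$, the coefficient of $\log\log n$ in
\eqref{cross} is $3/2-\rho$, while for $\kappa>1$ the coefficient in $d_n$ is $1/2$.
The proof shows that $\Lambda$ comes from the coefficients $\alpha^{(j)}$ and $\cG$ from the
dynamics, and that $\vartheta(a_n)$ acts as an extremal index.
So for $\kappa<\infty$ the two sources of randomness have effects of the same order.
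In Theorem \ref{T1}(ii) only the first source is visible, and in the next result only the second.

\begin{Thm}\label{T4}
Let $\beta\in(0,\infty)$ and assume \eqref{growth}. Then
\[
 \sqrt{2\log n}\,\bigl(\mu_n^{-1/2}M^{(N_n,n)}-\sqrt{2\log n}\bigr)
 +\tfrac12\log(4\pi\log n)\distr\cG .
\]
If $\log n=\OO(\log N_n)$, then $\mu_n$ can be replaced by $\EE\mu_n$.
\end{Thm}

All four theorems are first reduced to statements on Gaussian sequences.
Theorem \ref{T3} then rests on the exact asymptotics of the probability that a high value is a
local maximum.
For $K\geq1$ and $L\geq3$, a \emph{$K$-profile of length $L$} is a non-decreasing, right
continuous function $A:[0,L)\to[0,1)$ with
\[
 K^{-1}\ee^{-r}\leq1-A(r)\leq K\ee^{-r},\qquad r\in[0,L).
\]
To $A$ we attach the centered stationary Gaussian sequence $(Y_k)_{k\in\ZZ}$ with
$\cov(Y_0,Y_k)=\int_0^LA(r)^{|k|}\,\dd r$, and for an interval $I$ we put
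\[
 p_A(z;I):=\PP\bigl(Y_k\leq Y_0\text{ for all }k\in I\cap\ZZ\ \big|\ Y_0=m(L)+z\bigr).
\]
For $\beta=0$ the ordered coefficients form such a profile (Lemma \ref{LC}), and its limit is
\[
 A_\infty(r):=\inf\{x:\Psi(x)>r\},\quad r\geq0,\qquad\text{where}\quad
 \Psi(x):=\int_0^x\frac{\psi(y)}{\psi_1(1-y)}\,\dd y .
\]
By \eqref{dini}, $\Psi(x)+\log(1-x)$ is bounded and tends to $c_\psi$ as $x\uparrow1$.
Hence the restrictions of $A_\infty$ to $[0,L)$ are $K$-profiles with a common $K$.
Moreover, $g(k)=\int_0^\infty(1-A_\infty(r)^{|k|})\,\dd r$.

\begin{Pro}\label{P}
Let $\beta=0$ and assume \eqref{dini}.
There is $c_*\in(0,\infty)$, depending only on $\psi$, such that the following hold for every
$K\geq1$.
\begin{itemize}
\item[\rm(i)] There is a constant $C_K$ such that $p_A(z;[1,\ee^L])\leq C_Kz/L$ for all $z\geq1$,
 $L\geq3$ and all $K$-profiles $A$ of length $L$.
\item[\rm(ii)] Let $A_n$ be $K$-profiles of lengths $L_n\to\infty$ with $A_n\to A_\infty$ almost
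 everywhere. Let $z_n\to\infty$, $z_n/L_n\to\delta\in[0,\infty]$ and
 $1\leq b_n\ee^{-L_n}\leq z_n^2\wedge\ee^{L_n}$. Then
 \[
  p_{A_n}(z_n;[-b_n,b_n])\to\vartheta(\sqrt2+\delta)\ \text{ if }\delta>0,\qquad
  p_{A_n}(z_n;[-b_n,b_n])\sim c_*\frac{z_n}{L_n}\ \text{ if }\delta=0 .
 \]
\item[\rm(iii)] The function $\vartheta$ is positive and continuous on $(\sqrt2,\infty]$, and
 \eqref{lin} holds.
\end{itemize}
\end{Pro}

The next remark compares Theorem \ref{T3} and Proposition \ref{P} with the closest results that
we know.

\begin{Rem}
Hsing, H\"usler and Reiss \cite{HHR} proved Gumbel limits with an extremal index for Gaussian
triangular arrays.
Their summability condition leads here to a series with terms $k^{-\kappa/2+\oo(1)}$, so it fails
for $\kappa<2$.
The formula defining $\vartheta$ is the expression for the extremal index of a Brown--Resnick
sequence given in \cite{DY,DH}.
At the other end, the convergence theorem of Ding, Roy and Zeitouni \cite{DRZ} requires $n$ to be
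comparable with the correlation length, which is of order $N_n$.
Theorem \ref{T3} includes the whole range between these two results.

Coefficients between $1/2$ and $3/2$ were found by Kistler and Schmidt \cite{KS} for hierarchical
fields.
Arguin, Dubach and Hartung \cite{ADH} found the interpolation corresponding to $3/2-\rho$, at the
level of the second order term, for a random model of the Riemann zeta function on long intervals.
See also Ouimet \cite{Oui} for convergence in law for the zeta function on expanding intervals.
For branching random walks, sharp upper deviation estimates akin to Proposition \ref{P}(ii) are
due to Luo \cite{Luo} and Chataignier and Luo \cite{CL}.

The idea of conditioning on a high local maximum and reducing to a walk above a random curve is
taken from Biskup and Louidor \cite{BL}.
In our setting different scales of the curve are dependent, and the profile is a random step
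function.
We deal with this by splitting the walk at its minimum and using only the scale at which the
minimum occurs.
\end{Rem}

\begin{Rem}
We do not identify $c_*$ or the law of $\cZ$ in closed form.
The exponent $7$ in \eqref{growth} comes from the Gaussian approximation that we quote, and we do
not claim that it is sharp.
Once the Gaussian approximation and Lemma \ref{LC} are available, Theorems \ref{T1}, \ref{T2} and
\ref{T4} follow from known Gaussian results.
The main work lies in Proposition \ref{P} and Theorem \ref{T3}.
\end{Rem}

In Section \ref{Proofs} we prove Proposition \ref{P}, then the reduction to Gaussian sequences,
and then the four theorems.
Appendices \ref{AppA} and \ref{AppB} state the results that we quote on Gaussian maxima and on
Brownian bridges.
Appendix \ref{AppC} treats the ordered coefficients.

\section{Proofs}\label{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line, and
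$\OO_{\mathbb P}$ refers to boundedness in probability.
We use the inequalities of Slepian, Sudakov--Fernique, Dudley and Borell as in \cite{AT}.

\medskip
\noindent{\bf Proof of Proposition \ref{P}.}
In Steps 1 and 2 the constants depend only on $K$.

\emph{Step 1: a Brownian bridge above a random curve.}
Put $g_A(k):=\int_0^L(1-A(r)^{|k|})\,\dd r$, so that $\cov(Y_0,Y_k)=L-g_A(k)$.
Let $B$ be a standard Brownian motion, and let $(Z_k)_{k\in\ZZ}$ be an independent centered
Gaussian sequence with
\[
 \cov(Z_j,Z_k)=\int_0^L\bigl(A(r)^{|j-k|}-A(r)^{|j|+|k|}\bigr)\dd r
 =g_A(|j|+|k|)-g_A(j-k)\geq0 .
\]
It exists because the integrand is the conditional covariance of a stationary Gaussian AR(1)
sequence given its value at $0$.
We may take $Y_k=\int_0^LA(r)^{|k|}\,\dd B_r+Z_k$, and then $Y_0=B_L$.

For $k\neq0$, let $\nu_k$ be the probability measure on $[0,L]$ with $\nu_k([0,r])=A(r)^{|k|}$ for
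$r<L$, and write $\nu_k(f):=\int f\,\dd\nu_k$.
Integration by parts gives $Y_0-Y_k=\nu_k(B)-Z_k$ and $g_A(k)=\int r\,\nu_k(\dd r)$.
Put $t_k:=L\wedge\log|k|$.
Since $1-A(r)^{|k|}\leq K|k|\ee^{-r}$ and $A(r)^{|k|}\leq\exp(-|k|\ee^{-r}/K)\leq K\ee^r/|k|$,
we have, for $x>0$,
\begin{equation}\label{nu}
 \nu_k\{r:|r-t_k|>x\}\leq2K\ee^{-x},\qquad
 |g_A(k)-t_k|\leq\int|r-t_k|\,\nu_k(\dd r)\leq2K .
\end{equation}

Given $Y_0=m(L)+z$, we have $B_r=r\,m(L)/L+V_r$, where $V$ is a Brownian bridge from $0$ to $z$ on
$[0,L]$, independent of $Z$.
The event $\{Y_k\leq Y_0\}$ becomes
\[
 E_k:=\{D_k\leq\nu_k(V)\},\qquad\text{where}\quad D_k:=Z_k-g_A(k)\,m(L)/L .
\]
In particular, $p_A(z;I)$ is non-decreasing in $z$.

For $t\in[0,L]$, put $\bar t:=t\wedge(L-t)$ and $J_t:=\NN\cap(\ee^{t-1},\ee^t]$.
The set $J_t$ is non-empty and has $\ee^{t+\OO(1)}$ elements.
For $j,k\in J_t$, \eqref{nu} gives $g_A(k)=t+\OO(1)$ and
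$\cov(Z_j,Z_k)=t-\log(|j-k|\vee1)+\OO(1)$.
Also $|m(t)-t\,m(L)/L|\leq C\log(2+\bar t)$, because $(\bar t/L)\log L\leq\log(\bar t\vee\ee)$.
Hence Lemma \ref{LA2} yields
\begin{equation}\label{shell}
 \PP\Bigl(\bigl|\max_{k\in J_t}D_k\bigr|>C\log(2+\bar t)+x\Bigr)\leq C\ee^{-cx},\qquad x\geq0,
\end{equation}
and the same bound holds for $-J_t$.
On any run of $\lfloor\ee^L\rfloor$ consecutive integers beyond $\ee^L$, the same estimates hold
with $t=L$. A union bound gives
\begin{equation}\label{outer}
 \PP\Bigl(\max_{\ee^L<|k|\leq b}D_k>x\Bigr)\leq Cb\,\ee^{-L}\ee^{-cx},
 \qquad b\geq\ee^L,\quad x\geq0 .
\end{equation}

\emph{Step 2: deep minima are negligible.} We show that
\begin{equation}\label{deep}
 \PP\Bigl(\{\min V<-x\}\cap\bigcap_{1\leq k\leq\ee^L}E_k\Bigr)\leq C\,\frac zL\,\ee^{-cx},
 \qquad 1\leq z\leq L,\quad x\geq1 .
\end{equation}
Condition on the minimum of $V$ being $-y$, where $y>x$, and on its being attained at time $t$.
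Put $y':=y+zt/L$.
We have $y+z\leq2yz$ and $\bar t/2\leq t(L-t)/L\leq\bar t$.
So, by Lemma \ref{LB}(ii), the density of $(y,t)$ is at most
\begin{equation}\label{fyt}
 C\,\frac zL\,y^2\,\bar t^{-3/2}\exp\bigl(-y'^2/(2\bar t)\bigr).
\end{equation}
If $y'>\bar t$, the exponential is at most $\ee^{-y/4}\ee^{-1/(4\bar t)}$.

Suppose that $y'\leq\bar t$.
Then $y/t\leq1$ and $(y+z)/(L-t)=z/L+y'/(L-t)\leq2$.
By Lemma \ref{LB}(ii) and (iii), $V_r+y\leq\Xi\,(1+|r-t|)$ for all $r\in[0,L]$, where $\Xi$ has a
Gaussian tail bound with absolute constants.
By \eqref{nu}, $\nu_k(V)\leq-y+(2+2K)\Xi$ for all $k\in J_t$.
Thus $\bigcap_{k\in J_t}E_k$ implies that $\max_{k\in J_t}D_k\leq-y/2$ or $\Xi\geq y/(4+4K)$.
By \eqref{shell} and the independence of $D$ and $V$, this has conditional probability at most
$C(2+\bar t)^C\ee^{-cy}$.
A probability does not decrease when raised to a power in $(0,1)$.
So it is also at most $C(2+\bar t)^{1/4}\ee^{-cy}$, with a smaller $c$.

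In both cases the product of \eqref{fyt} and the conditional probability of the event in
\eqref{deep} is at most
\[
 C\,\frac zL\,y^2\ee^{-cy}\,(2+\bar t)^{1/4}\,\bar t^{-3/2}\,\ee^{-1/(4\bar t)} .
\]
Integration over $t\in(0,L)$ and $y>x$ proves \eqref{deep}.
By Lemma \ref{LB}(i), $\PP(\min V\geq-1)\leq4z/L$.
This proves (i) for $z\leq L$, and for $z>L$ there is nothing to prove.

\emph{Step 3: distant constraints are negligible.}
From now on we are in the setting of (ii), and we drop the index $n$.
Let $\delta<\infty$, fix $x\geq1$, and put $\PP^x:=\PP(\,\cdot\mid\min V\geq-x)$.
Constants may now also depend on $x$ and $\delta$. We claim that
\begin{equation}\label{far}
 \lim_{q\to\infty}\limsup_{n\to\infty}
 \PP^x\bigl(E_k\text{ fails for some $k$ with }\ee^q<|k|\leq b\bigr)=0 .
\end{equation}
By Lemma \ref{LB}(i) and (iii), under $\PP^x$ we may write
\begin{equation}\label{bes}
 R_r:=V_r+x=\Bigl|x\be+\bB_r+\frac rL(\omega-x\be-\bB_L)\Bigr|,\qquad|\omega|=x+z .
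\end{equation}
Let $R_t^*$ be the minimum of $R_r$ over all $r\in[0,L]$ with $|r-t|\leq1+\log(4K)$.
Since $R\geq0$, \eqref{nu} gives
\begin{equation}\label{low}
 \nu_k(V)\geq R_t^*/2-x\qquad\text{whenever }|t_k-t|\leq1 .
\end{equation}
Given $\omega$, the three-dimensional vector in \eqref{bes} has, at time $t$, a density bounded by
$C\bar t^{-3/2}$.
Hence $\PP^x(R_t\leq2\bar t^{1/8})\leq C\bar t^{-9/8}$.
As $z/L$ is bounded, the oscillation of $R$ on an interval of bounded length has a uniform
Gaussian tail bound.
It follows that $\PP^x(R^*_t\leq\bar t^{1/8})\leq C\bar t^{-9/8}$.
Together with \eqref{shell} and \eqref{low}, this gives
\[
 \PP^x\bigl(E_k\text{ fails for some $k$ with }|k|\in J_t\bigr)\leq C\bar t^{-9/8}.
\]
The sum of these bounds over the integers $t\in[q,L-q]$ is $\OO(q^{-1/8})$.

The remaining $k$ satisfy $\ee^{L-q-1}<|k|\leq b$.
For fixed $q$, the maximum of $D_k$ over these $k$ is $\OO_{\mathbb P}(\log z)$, by \eqref{shell},
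\eqref{outer} and $b\leq z^2\ee^L$.
On the other hand, $R_L=x+z$.
So \eqref{low} and the oscillation bound show that the minimum of $\nu_k(V)$ over these $k$ is at
least $z/2-\OO_{\mathbb P}(1)$.
Since $z\to\infty$, \eqref{far} follows.

\emph{Step 4: the case $\delta>0$.}
Put $v:=m(L)+z$, so that $v/L\to\sqrt2+\delta$.
Given $Y_0=v$, the variables $Y_k-Y_0$ are jointly Gaussian with means $-g_A(k)v/L$ and
covariances
\[
 g_A(j)+g_A(k)-g_A(j-k)-g_A(j)g_A(k)/L .
\]
By dominated convergence, $g_A(k)\to g(k)$ for every $k$.

If $\delta<\infty$, the finite dimensional distributions therefore converge to those of
$W_k-(\sqrt2+\delta)g(k)$, and these variables have no atoms for $k\neq0$.
Further, $\PP(\min V<-x)\to\ee^{-2x\delta}$, which is small for large $x$.
So \eqref{far} also holds with $\PP$ in place of $\PP^x$, and
$p_A(z;[-b,b])\to\vartheta(\sqrt2+\delta)$.

Let $\delta=\infty$.
By \eqref{nu} and $g_A(k)\geq g_A(1)\geq1/(2K)$, we have $g_A(k)\geq c\log(1+|k|)$ for
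$0<|k|\leq\ee^{2L}$. Hence
\[
 1-p_A(z;[-b,b])\leq\sum_{0<|k|\leq b}\exp\bigl(-(v/L)^2g_A(k)/4\bigr)\to0 .
\]

\emph{Step 5: the case $\delta=0$.}
Define $\nu_k^\infty$ and $Z^\infty$ as in Step 1, with $A_\infty$ and $L=\infty$.
Put $D_k^\infty:=Z_k^\infty-\sqrt2\,g(k)$ and $R_r^\infty:=|x\be+\bB_r|$, with $\bB$ independent
of $Z^\infty$.
For fixed $k$, \eqref{bes} gives
\[
 |\nu_k(R)-\nu_k(R^\infty)|\leq g_A(k)\,(2x+z+|\bB_L|)/L\to0\qquad\text{in probability.}
\]
The measures $\nu_k$ converge weakly to $\nu^\infty_k$ and have uniformly exponential tails, while
$R^\infty$ is continuous and grows at most linearly.
So $\nu_k(R^\infty)\to\nu_k^\infty(R^\infty)$ almost surely.
The finite dimensional distributions of $D$ converge to those of $D^\infty$, and $D_k^\infty$ has
variance $g(2k)>0$ for $k\neq0$.
With \eqref{far} we obtain
\[
 \PP^x\Bigl(\bigcap_{0<|k|\leq b}E_k\Bigr)\to\pi(x):=\PP\Bigl(\bigcap_{k\neq0}E_k^\infty\Bigr),
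 \qquad E_k^\infty:=\{D_k^\infty\leq\nu_k^\infty(R^\infty)-x\}.
\]

We check that $\pi(x)>0$.
Passing to the limit in \eqref{far} over finite ranges of $k$, we find $q$ with
$\PP(\bigcap_{|k|>\ee^q}E_k^\infty)\geq1/2$.
The covariances of $D^\infty$ are non-negative, so Slepian's inequality gives
\[
 \PP\Bigl(\bigcap_{k\neq0}E_k^\infty\Bigm|R^\infty\Bigr)\geq
 \PP\Bigl(\bigcap_{|k|>\ee^q}E_k^\infty\Bigm|R^\infty\Bigr)
 \prod_{0<|k|\leq\ee^q}\PP(E_k^\infty\mid R^\infty).
\]
The finite product is almost surely positive, and hence $\pi(x)>0$.

By Lemma \ref{LB}(i), $\PP(\min V\geq-x)\sim2xz/L$.
Together with \eqref{deep}, this shows that, for every $x\geq1$,
\[
 2x\pi(x)\leq\liminf_{n\to\infty}\frac Lz\,p_A(z;[-b,b])
 \leq\limsup_{n\to\infty}\frac Lz\,p_A(z;[-b,b])\leq2x\pi(x)+C\ee^{-cx},
\]
where $c$ and $C$ do not depend on $x$.
Thus the limit exists, is positive and finite, and equals $c_*:=\lim_{x\to\infty}2x\pi(x)$.
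The function $\pi$ depends only on $A_\infty$. This completes the proof of (ii).

\emph{Step 6: proof of {\rm(iii)}.}
Let $F_L(\delta):=p_A(\delta L;[-\ee^L,\ee^L])$, where $A$ is the restriction of $A_\infty$ to
$[0,L)$.
Let $\delta_j\in(0,\infty)$ and $\delta_j\to\delta\in[0,\infty]$.
By (ii), we can choose $L_j\geq j\vee(j/\delta_j)$ with
$|F_{L_j}(\delta_j)-\vartheta(\sqrt2+\delta_j)|\leq(\delta_j\wedge1)/j$.
Applying (ii) again, now to $F_{L_j}(\delta_j)$, we get the continuity of $\vartheta$ when
$\delta>0$, and \eqref{lin} when $\delta=0$.
Positivity follows from \eqref{lin}, because $\vartheta$ is non-decreasing.
\proofend

Given the coefficients $\alpha^{(j)}$, let $(G_k)_{k\in\ZZ}$ be a centered stationary Gaussian
sequence with covariance
$\lambda\sum_{j=1}^{N_n}(\alpha^{(j)})^{|k|}/(1-\alpha^{(j)})$ at lag $k$.

\begin{Lem}\label{red}
Under \eqref{growth}, the Kolmogorov distance between the conditional laws of $M^{(N_n,n)}$ and of
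$\max_{1\leq k\leq n}G_k$, given the coefficients, tends to $0$ uniformly in the coefficients.
\end{Lem}

\noindent{\bf Proof.}
Fix the coefficients.
The logarithm of the joint generating function of a stationary Poisson INAR(1) process is
proportional to $\lambda$; see \cite[Proposition A.1]{BNP2}.
So the centered aggregate has the law of a sum of $q:=\lceil\mu_n\rceil$ independent copies of the
centered aggregate with innovation mean $\lambda/q$.
Since $\mu_n\geq\lambda N_n$, for large $n$ every coordinate of such a copy is a centered Poisson
variable with variance in $[1/2,1]$.
Lemma \ref{LA1} bounds the distance by $C(q^{-1}\log^7(nq))^{1/6}$, with an absolute constant $C$.
By \eqref{growth}, this tends to $0$ uniformly in $q\geq\lambda N_n$.
\proofend

Condition \eqref{growth} holds automatically in Theorem \ref{T2}.
It is therefore enough to prove all four theorems with $\max_{k\leq n}G_k$ in place of
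$M^{(N_n,n)}$.
For the first three we realize the ordered coefficients $\alpha_1>\cdots>\alpha_{N_n}$ through
$(\Gamma_i)$, as in Appendix \ref{AppC}.
We fix a realization of $(\Gamma_i)$ for which Lemma \ref{LC} holds and $\Gamma_i\sim i$, and
constants may depend on it.
The unconditional statements follow by dominated convergence.

\medskip
\noindent{\bf Proof of Theorem \ref{T1}.}
Put $Y_k:=G_k/\sqrt{\lambda h_n}$.
Then $\cov(Y_0,Y_k)=\sum_jw_j\alpha_j^{|k|}$, where $w_j=1/(h_n(1-\alpha_j))$.
By Lemma \ref{LC}(i) and dominated convergence, this tends to the conditional covariance of $U_0$
and $U_t$ whenever $k/h_n\to t$.
In particular, $S_n:=\EE Y_0^2\to S$. Moreover,
\begin{equation}\label{hol}
 \EE(Y_k-Y_0)^2\leq2\sum_{j\geq1}\bigl(Cj^{-1/\gamma}\wedge(|k|/h_n)\bigr)
 \leq C(|k|/h_n)^{1-\gamma}.
\end{equation}
By Kolmogorov's criterion, the linearly interpolated processes $(Y_{1+th_n})_{t\geq0}$ converge in
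law to $U$, locally uniformly. This proves (i).

By \eqref{hol} and Dudley's bound, $\EE\max_{1\leq k\leq\lceil h_n\rceil}Y_k\leq C$.
Borell's inequality and a union bound give
\[
 \PP\Bigl(\max_{1\leq k\leq n}Y_k>C+y\Bigr)\leq(1+n/h_n)\,\ee^{-y^2/(2S_n)},\qquad y>0,
\]
which is the upper bound in (ii).
For the lower bound, fix $\rho\in(0,1)$.
The correlation at lag $k$ is at most $\alpha_1^k\leq\ee^{-ck/h_n}$.
So at least $c_\rho n/h_n$ of the variables $Y_1,\dots,Y_n$ have mutual correlations at most
$\rho$.
By Slepian's inequality, their maximum stochastically dominates that of equicorrelated variables
with correlation $\rho$.
The latter maximum, divided by $\sqrt{2\log(n/h_n)}$, tends to $\sqrt{(1-\rho)S}$ in probability.
Now let $\rho\downarrow0$.
\proofend

In the next two proofs, $Y_k:=G_k/\sqrt{\lambda\psi_1N_n}$.
This is the Gaussian sequence attached to the profile $A=A_n$ of Lemma \ref{LC}(ii).
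Its length is
\begin{equation}\label{len}
 L=L_n=\ell_n+\Lambda+\oo(1)=\log N_n+\OO(1).
\end{equation}

\noindent{\bf Proof of Theorem \ref{T2}.}
(i) Here $L-\log n=\log(N_n/n)+\OO(1)\to\infty$.
Split the integral defining the covariance at $r=\log n$.
This gives $Y=Y'+Y''$ with independent terms, where $Y'$ belongs to the range $[0,\log n)$.
By \eqref{nu} for the restricted profile and Lemma \ref{LA2},
$\max_{k\leq n}Y_k'=m(\log n)+\OO_{\mathbb P}(1)$.
Further, $\EE(Y_j''-Y_k'')^2\leq2K|j-k|/n$.
Sudakov--Fernique comparison with Brownian motion gives $\EE\max_{k\leq n}|Y_k''-Y_1''|\leq C$.
Hence $\max_{k\leq n}Y_k=m(\log n)+Y_1''+\OO_{\mathbb P}(1)$, and $Y_1''$ is centered normal with
variance $L-\log n$.

(ii) Now $L-\log n$ converges, by \eqref{len}.
The first two assumptions of Lemma \ref{LA3} follow from \eqref{nu} and $g_A(k)\to g(k)$.
By Lemma \ref{LC}(i) and dominated convergence,
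\[
 \cov(Y_0,Y_{\lfloor tn\rfloor})=\sum_jw_j\alpha_j^{\lfloor tn\rfloor}
 \to\sum_{j\geq1}\Gamma_j^{-1}\exp(-\tau t\,\Gamma_j/\psi_1),\qquad t>0 .
\]
The functions on the left are monotone in $t$ and the limit is continuous, so the convergence is
locally uniform.
By Lemma \ref{LA3}, $\PP(\max_{k\leq n}Y_k-m(\log n)\leq x)$ converges to the Laplace transform of
a law on $(0,\infty)$, evaluated at $\ee^{-\sqrt2x}$.
This law depends measurably on $(\Gamma_i)$, because its Laplace transform does.
Its average over $(\Gamma_i)$ is the law of $\cZ$.
\proofend

\noindent{\bf Proof of Theorem \ref{T3}.}
Fix $x\in\RR$ and put
\[
 s:=\log n-L,\qquad a:=\sqrt{\frac{2\log n}{L}},\qquad
 d:=aL+\frac1a\log\frac{\vartheta(a)}{\sqrt{4\pi\log n}},\qquad u:=d+\frac xa .
\]
By \eqref{len} and \eqref{growth}, $s\to\infty$ and $s\leq\ee^L$ for large $n$.
The main step is to show that
\begin{equation}\label{quen}
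 \PP\Bigl(\max_{1\leq k\leq n}Y_k\leq u\Bigr)\to\exp(-\ee^{-x}).
\end{equation}

\emph{The level $u$.}
We have $a=\sqrt{2(1+s/L)}$.
By Proposition \ref{P}(iii), $\vartheta(a)$ lies between two positive multiples of
$1\wedge(s/L)$.
Hence $\Delta:=a(u-aL)$ is $\OO(\log\log n)$, and $u^2/(2L)=\log n+\Delta+\oo(1)$.
The normal tail asymptotics give
\begin{equation}\label{one}
 n\,\vartheta(a)\PP(Y_0>u)\to\ee^{-x}.
\end{equation}
Next we claim that
\begin{equation}\label{z}
 z:=u-m(L)=(a-\sqrt2)L+\frac{3}{2\sqrt2}\log L+\frac\Delta a\sim(a-\sqrt2)L .
\end{equation}
If $s\geq L$, then $(a-\sqrt2)L$ is of exact order $\sqrt{L\log n}$, and the other terms are
$\OO(\log\log n)$.
If $s<L$, then $(a-\sqrt2)L$ is of exact order $s$, and $\Delta=\log s-\frac32\log L+\OO(1)$.
The other terms then add up to $\OO(sL^{-1}\log L+\log s)=\oo(s)$.
This proves \eqref{z}, and shows that $s\leq z^2$ for large $n$.

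\emph{One block.}
Let $b=b_n$ be integers with $b\,\ee^{-L}\to\infty$ and $b\leq s\,\ee^L$. We show that
\begin{equation}\label{block}
 \PP\Bigl(\max_{1\leq k\leq b}Y_k>u\Bigr)\sim\frac bn\,\ee^{-x}.
\end{equation}
The maximum is almost surely attained at a single point. So, by stationarity,
\[
 \PP\Bigl(\max_{1\leq k\leq b}Y_k>u\Bigr)=\PP(Y_0>u)\sum_{i=1}^b\EE p_A(z+\zeta;[1-i,b-i]),
\]
where $\zeta$ has the law of $Y_0-u$ given $Y_0>u$.
As $u\geq L$, the variable $\zeta$ is stochastically smaller than a standard exponential one.
Each interval $[1-i,b-i]$ contains $[1,\ee^L]$ or its reflection.
Hence Proposition \ref{P}(i), (iii) and \eqref{z} give, for all $i$,
\[
 p_A(z+\zeta;[1-i,b-i])\leq1\wedge\frac{C(z+\zeta)}L\leq C\vartheta(a)(1+\zeta).
\]
Thus the $\oo(b)$ indices $i$ within distance $\ee^L+1$ of the ends contribute
$\oo(b\,\vartheta(a))$ to the sum, and so does the event $\{\zeta>\sqrt z\}$.
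For the other $i$ and for $\zeta\leq\sqrt z$, monotonicity gives
\[
 p_A(z;[-b,b])\leq p_A(z+\zeta;[1-i,b-i])\leq p_A(z+\sqrt z;[-\ee^L,\ee^L]).
\]
Both bounds are asymptotic to $\vartheta(a)$.
To see this, pass to subsequences along which $z/L$ converges in $[0,\infty]$, and use \eqref{z}
and Proposition \ref{P}(ii), (iii).
Now \eqref{block} follows from \eqref{one}.

\emph{Many blocks.}
Let $b:=\lfloor s\,\ee^L\rfloor$, $b':=\lfloor\sqrt s\,\ee^L\rfloor$ and
$q:=\lfloor n/(b+b')\rfloor$, so that $q\sim n/b\sim\ee^s/s$.
Cut $\{1,\dots,n\}$ into $q$ blocks of length $b$, each followed by a gap of length $b'$, and a
remainder.
By \eqref{block}, applied to $b$ and to $b'$, the probability that $Y$ exceeds $u$ in a gap or in
the remainder is $\OO(b'/b+b/n)=\oo(1)$.

Let $M'$ be the maximum of $Y$ over the $q$ blocks, and let $M''$ be the maximum of $q$
independent copies of one block.
By \eqref{block}, $\PP(M''\leq u)\to\exp(-\ee^{-x})$.
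The covariances of $Y$ are non-negative, so $\PP(M'\leq u)\geq\PP(M''\leq u)$ by Slepian's
inequality.

For the converse bound, note that covariances between different blocks are at most
\[
 \epsilon:=\int_0^L\exp(-b'\ee^{-r}/K)\,\dd r\leq C\ee^{-c\sqrt s}.
\]
Let $\eta_0,\dots,\eta_q$ be standard normal variables, independent of each other and of
everything else.
Add $\sqrt\epsilon\,\eta_j$ to $Y$ on the $j$-th block, and add $\sqrt\epsilon\,\eta_0$ to all the
independent copies.
The two resulting vectors have the same covariances within blocks, and between blocks the
covariances of the first are at most those of the second.
By Slepian's inequality, the maximum of the first stochastically dominates that of the second.
Since $a^2\leq2+2s$ and $\log q\leq s$, we have
$a\sqrt\epsilon\max_{0\leq j\leq q}|\eta_j|\to0$ in probability.
As $a(M''-d)\distr\cG$, it follows that $\limsup_n\PP(M'\leq u)\leq\exp(-\ee^{-x})$.
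This proves \eqref{quen}, that is, $a(\max_{k\leq n}Y_k-d)\distr\cG$.

\emph{Deterministic centering.}
By \eqref{len},
\[
 \frac a{a_n}=1+\OO(1/L),\qquad aL=a_n\Bigl(\ell_n+\frac\Lambda2+\oo(1)\Bigr),\qquad
 \frac{a^2-2}{a_n^2-2}=\frac{s\,\ell_n}{(s+\OO(1))L}\to1 .
\]
The last relation and Proposition \ref{P}(iii) give $\vartheta(a)\sim\vartheta(a_n)$.
Also, $(1/a-1/a_n)\log\log n=a_n\OO(\log\log n/\log n)$.
Therefore $d=d_n+a_n(\Lambda/2+\oo(1))$, and
\[
 \frac2{a_n}\Bigl(\max_{k\leq n}Y_k-d_n\Bigr)
 =\Lambda+\frac{2}{a\,a_n}\cdot a\Bigl(\max_{k\leq n}Y_k-d\Bigr)+\oo(1).
\]
Here $a\,a_n\to2\kappa$.
The limit in \eqref{quen} does not depend on $(\Gamma_i)$, so averaging gives
$\Lambda+\cG/\kappa$ with independent terms.
Finally, if $\kappa=1$, then $a_n-\sqrt2\sim\log(n/N_n)/(\sqrt2\log n)$, and \eqref{cross} follows
from \eqref{lin}.
\proofend

\noindent{\bf Proof of Theorem \ref{T4}.}
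Here we condition on the original sequence $(\alpha^{(j)})_{j\in\NN}$.
Let $\rho_n(k)$ be the correlation of $G_0$ and $G_k$, and fix $q\in(0,\beta)$.
We have $\EE(1-\alpha)^{-1-q}<\infty$ and $\alpha^k\leq C(k(1-\alpha))^{-q}$.
By the strong law of large numbers, almost surely there are $\rho<1$ and $C$ with
$0\leq\rho_n(k)\leq\rho\wedge Ck^{-q}$ for all $k,n\in\NN$.

Put $u:=\sqrt{2\log n}+(x-\frac12\log(4\pi\log n))/\sqrt{2\log n}$.
By the normal comparison lemma \cite[Theorem 4.2.1]{LLR}, the probability
$\PP(\max_{k\leq n}G_k\leq u\sqrt{\mu_n})$ differs from its analogue for independent variables by
at most
\[
 Cn\sum_{k=1}^n\rho_n(k)\exp\Bigl(-\frac{u^2}{1+\rho_n(k)}\Bigr).
\]
Note that $\ee^{-u^2}\leq Cn^{-2}\log n$, and take $0<\epsilon<(1-\rho)/(1+\rho)$.
The terms with $k\leq n^\epsilon$ contribute $\OO(n^{1+\epsilon-2/(1+\rho)}\log n)$, and the others
contribute $\OO(n^{-\epsilon q}\log n)$.
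Both bounds tend to $0$, and for independent variables the limit is $\exp(-\ee^{-x})$.
This proves the first claim.
By the Marcinkiewicz--Zygmund law, $\mu_n/\EE\mu_n=1+\OO(N_n^{-c})$ almost surely for some $c>0$,
which gives the second.
\proofend

\appendix
\vspace*{3mm}
\noindent{\bf\Large Appendices}

\section{Gaussian approximation and Gaussian maxima}\label{AppA}

The first lemma is a special case of Chernozhukov et al.\ \cite[Proposition 2.1]{CCK}.

\begin{Lem}\label{LA1}
Let $T$ be a sum of $q\geq4$ independent, identically distributed, centered random vectors in
$\RR^n$, $n\geq3$.
Suppose that each coordinate $\chi$ of a summand satisfies $\EE\chi^2\geq1/2$ and
$\EE\exp(|\chi|/C_0)\leq2$.
Let $G$ be centered Gaussian with the same covariance as $T$.
Then, with $C$ depending only on $C_0$,
\[
 \sup_{x\in\RR}\bigl|\PP(\max_kT_k\leq x)-\PP(\max_kG_k\leq x)\bigr|
 \leq C\bigl(q^{-1}\log^7(nq)\bigr)^{1/6}.
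\]
\end{Lem}

The second is Acosta \cite[Theorem 1.1]{Aco} in dimension one, applied to the linear interpolation
of the vector. For bounded $n$ it is trivial.

\begin{Lem}\label{LA2}
Let $(Y_1,\dots,Y_n)$ be centered Gaussian with
\begin{equation}\label{logc}
 |\cov(Y_j,Y_k)-\log n+\log(|j-k|\vee1)|\leq C_0,\qquad1\leq j,k\leq n .
\end{equation}
Then $\PP(|\max_kY_k-m(\log n)|>x)\leq C\ee^{-cx}$ for all $x\geq0$, where $c,C>0$ depend only on
$C_0$.
\end{Lem}

The third is the stationary one-dimensional case of Ding et al.\ \cite[Theorems 1.3 and 1.4]{DRZ}.

\begin{Lem}\label{LA3}
For each $n$, let $(Y_{n,k})_{1\leq k\leq n}$ be centered, stationary and Gaussian, with
covariance $c_n(k)$ at lag $k$.
Suppose that \eqref{logc} holds with $C_0$ independent of $n$, that $c_n(k)-\log n$ converges for
every fixed $k$, and that $c_n(\lfloor tn\rfloor)$ converges locally uniformly in $t\in(0,1)$ to a
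continuous function.
Then there is a positive random variable $\cZ$ such that
\[
 \PP\bigl(\max_kY_{n,k}-m(\log n)\leq x\bigr)\to\EE\exp\bigl(-\cZ\ee^{-\sqrt2x}\bigr),
 \qquad x\in\RR .
\]
\end{Lem}

\section{Brownian and Bessel bridges}\label{AppB}

Bessel bridges are of dimension three, and $\varphi_v$ is the centered normal density with
variance $v$.

\begin{Lem}\label{LB}
Let $V$ be a Brownian bridge from $0$ to $z>0$ on $[0,L]$.
\begin{itemize}
\item[\rm(i)] For $x>0$, $\PP(\min V\geq-x)=1-\ee^{-2x(x+z)/L}$.
 Given this event, $V+x$ is a Bessel bridge from $x$ to $x+z$.
\item[\rm(ii)] The pair $(-\min V,\operatorname{argmin}V)$ has density
 \[
  \frac{2y(y+z)}{t(L-t)}\,\varphi_{t(L-t)/L}\Bigl(y+\frac{zt}L\Bigr),\qquad y>0,\quad0<t<L .
 \]
 Given its value $(y,t)$, the processes $(V_{t-r}+y)_{r\leq t}$ and $(V_{t+r}+y)_{r\leq L-t}$ are
 Bessel bridges from $0$ to $y$ and from $0$ to $y+z$.
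\item[\rm(iii)] A Bessel bridge from $x$ to $x'$ on $[0,T]$ has the law of
 $r\mapsto|x\be+\bB_r+(r/T)(\omega-x\be-\bB_T)|$.
 Here $\be$ is a unit vector, $\bB$ is a standard Brownian motion in $\RR^3$, and $\omega$ is an
 independent random vector with $|\omega|=x'$.
 For $x=0$ this process is at most $rx'/T+2(1+r)\sup_{s\geq0}|\bB_s|/(1+s)$, and the supremum has
 a Gaussian tail bound.
\end{itemize}
\end{Lem}

Parts (i) and (ii) are classical; see Imhof \cite{Imh} and Asmussen et al.\ \cite{AGP}.
For (iii), write the Bessel process as the modulus of a Brownian motion in $\RR^3$ and condition
on the endpoint of the latter.
The upper bound uses $r(1+T)/T\leq1+r$ for $r\leq T$, and the tail bound is Borell's inequality.

\section{The ordered coefficients}\label{AppC}

Write $N=N_n$, and let $Q$ be the quantile function of $1-\alpha$. The variables
\[
 \alpha_j:=1-Q(\Gamma_j/\Gamma_{N+1}),\qquad j=1,\dots,N,
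\]
have the joint law of the decreasing rearrangement of $\alpha^{(1)},\dots,\alpha^{(N)}$.
Put $w_j:=1/(h_n(1-\alpha_j))$.
For $\beta=0$, let $L_n:=\sum_{j=1}^Nw_j$ and
\[
 A_n(r):=\alpha_j\qquad\text{for}\quad\sum_{i>j}w_i\leq r<\sum_{i\geq j}w_i .
\]
Then $\int_0^{L_n}A_n(r)^{|k|}\,\dd r=\sum_jw_j\alpha_j^{|k|}$.

\begin{Lem}\label{LC}
Let $N_n\to\infty$. The following hold almost surely, with constants depending on $(\Gamma_i)$.
\begin{itemize}
\item[\rm(i)] $w_j\to\Gamma_j^{-1/\gamma}$ for every $j$, and $w_j\leq C\Gamma_j^{-1/\gamma}$ for
 all $n$ and $j\leq N_n$.
\item[\rm(ii)] If $\beta=0$ and \eqref{dini} holds, then for large $n$ the functions $A_n$ are
 $K$-profiles with a common $K$, $A_n\to A_\infty$ almost everywhere, and
 $L_n-\ell_n\to\Lambda$.
\end{itemize}
\end{Lem}

\noindent{\bf Proof.}
Almost surely,
\begin{equation}\label{disc}
 \bigl|\#\{i:\Gamma_i\leq t\}-t\bigr|\leq Ct^{2/3}\qquad\text{for all }t>0 .
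\end{equation}
In particular, $T:=\Gamma_{N+1}=N(1+\OO(N^{-1/3}))$.
By \eqref{dens}, $Q(p)\sim(\gamma p/\psi_1)^{1/\gamma}$ as $p\downarrow0$.
As $Q$ is increasing, $Q(p)\geq cp^{1/\gamma}$ on $(0,1)$. This proves (i).

Let $\beta=0$, and put $f(t):=1/(\psi_1TQ(t/T))$ for $t\in(0,T)$.
Then $f$ is decreasing, $f(t)\leq C/t$, $w_j=(T/N)f(\Gamma_j)$ and
$\int_t^Tf=\Psi(1-Q(t/T))$.
For $y>0$, the set $\{s\in(t,T):f(s)>y\}$ is an interval contained in $(0,C/y]$, and it is empty
if $y>C/t$.
Integrating \eqref{disc} over these level sets gives
\[
 \Bigl|\sum_{t<\Gamma_j<T}f(\Gamma_j)-\int_t^Tf\Bigr|\leq C\int_0^{C/t}y^{-2/3}\,\dd y
 \leq Ct^{-1/3}.
\]
For $t\geq\Gamma_1$ we have $\Psi(1-Q(t/T))=\OO(\log N)$.
Hence, uniformly in $t\in[\Gamma_1,T)$,
\begin{equation}\label{key}
 \sum_{j\leq N:\,\Gamma_j>t}w_j=\Psi(1-Q(t/T))+\OO\bigl(t^{-1/3}+N^{-1/3}\log N\bigr).
\end{equation}
We use this with three choices of $t$.

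For $t=\Gamma_j$, \eqref{key} gives $\sum_{i>j}w_i=-\log(1-\alpha_j)+\OO(1)$.
Since $w_j\leq C/\Gamma_1$, the functions $A_n$ are $K$-profiles with a common $K$.

For $t=T\PP(\alpha\geq x)$ with $x\in(0,1)$, it gives $\sum_{\alpha_j<x}w_j\to\Psi(x)$; both sides
vanish if $\PP(\alpha\geq x)=1$.
Passing to generalized inverses, we get $A_n\to A_\infty$ almost everywhere.

For fixed $t\geq\Gamma_1$, we have $\Psi(1-Q(t/T))=\ell_n-\log t+\oo(1)$ by \eqref{dini}.
So (i) and \eqref{key} give
\[
 \limsup_{n\to\infty}\Bigl|L_n-\ell_n-\Bigl(\sum_{\Gamma_j\leq t}\Gamma_j^{-1}-\log t\Bigr)\Bigr|
 \leq Ct^{-1/3}.
\]
Letting $t\to\infty$ shows that the limit defining $\Lambda$ exists and that
$L_n-\ell_n\to\Lambda$.
\proofend

\end{document}
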